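# A Short Proof of the Regret Comparison for Decentralized Learning in Linear-Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Asghari, Ouyang and Nayyar proposed a learning algorithm for two cooperating agents in a linear-quadratic (LQ) system with one-way communication. Their main theorem states that, with probability $1-\delta$, its regret exceeds that of an auxiliary single-agent learner by $O(\sqrt T\log(1/\delta))$. We give a short analysis that uses only textbook LQ theory and elementary Gaussian integrals. It conditions on the common noise and compares two runs with independent private noises. It also accounts for a cross term that the original proof omits. Because of this term, the theorem is false for unrestricted learners, as a scalar example shows. We prove it for every system and learner for which it is true, give a corrected bound for all learners, and recover the transfer of $\tilde O(\sqrt T)$ regret from one agent to several.

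## 1 Introduction

Cooperating agents that control an unknown system must learn and coordinate at the same time. This is difficult when they observe different data. Asghari, Ouyang and Nayyar (2020), cited below as AON, address the difficulty for two linear systems coupled by a quadratic cost. In their Multi-Agent Reinforcement Learning (MARL) algorithm, both agents simulate one auxiliary Single-Agent Reinforcement Learning (SARL) problem.

Let $R_T$ and $R_T^\diamond$ be the regrets in the MARL and SARL problems. The main theorem of AON (their Theorem 2) asserts that, for a constant $\tilde K$ and every $\delta\in(0,1/e)$,

$$
\mathbb P\Big(R_T\le R_T^\diamond+\tilde K\sqrt T\log(1/\delta)\Big)\ge 1-\delta. \tag{$*$}
$$

Their proof starts from the optimal decentralized controller and a convergence lemma for covariances. It then applies the Hanson–Wright inequality. The required Frobenius and spectral norms are estimated through an adapted matrix norm and block row and column sums. Our proof needs none of these steps. We establish the following.

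1. A regret comparison holds for every learner (Theorem 1). It gives $(*)$ whenever the auxiliary regret is at most linear, and it transfers $\tilde O(\sqrt T)$ bounds (Corollaries 1 and 2). Its whole proof is Section 5.
2. Inequality $(*)$ cannot be proved for unrestricted learners, because it is false. Lemma 5 of AON expands a square along a sample path and drops the cross term, which in general vanishes only in conditional mean. Our condition for $(*)$ is both necessary and sufficient (Theorem 2), so no true case of their theorem is lost.

**Related work.** The algorithm, the decomposition of its trajectory and the stacking of the noise into one vector are due to AON. All our comments refer to their arXiv version, and we know of no other proof of their comparison. Ye et al. (2022) bound the expected regret of a different algorithm under partially nested information.

Both of our lemmas are known in substance, and we prove both. The optimal decentralized cost was found by Ouyang et al. (2018). We bound it by the orthogonal splitting of the cost used, for example, by Afshari and Mahajan (2019). Tail bounds like our Lemma 2 appear in Laurent and Massart (2000), Bechar (2009) and Hsu et al. (2012). Passing to the sum and difference of two independent Gaussian vectors is the classical Gaussian decoupling argument; see Arcones and Giné (1993). Our contribution is to apply this argument to the whole cost at once, and to determine when $(*)$ holds.

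**Notation.** Superscripts on states, actions, noises and model matrices label agents. We write $\mathbf{vec}$ for stacking vectors, $\|\cdot\|$ for the Euclidean or spectral norm, and $\otimes$ for the Kronecker product.

## 2 Problem Formulation

For $n\in\{1,2\}$, agent $n$ controls the system

$$
x^n_{t+1}=A^nx^n_t+B^nu^n_t+w^n_t .
$$

The initial states are fixed and known, and the $w_t^n$ are mutually independent $\mathcal N(0,I)$ vectors. Let $d$ be the dimension of $x^2_t$. Put $x_t=\mathbf{vec}(x^1_t,x^2_t)$, $u_t=\mathbf{vec}(u^1_t,u^2_t)$, $A=\mathbf{diag}(A^1,A^2)$ and $B=\mathbf{diag}(B^1,B^2)$. The cost per step is

$$
c(x,u)=x^\intercal Qx+u^\intercal Ru=\|z(x,u)\|^2,\qquad z(x,u):=\mathbf{vec}(Q^{1/2}x,R^{1/2}u),
$$

with $Q\succeq0$ and $R\succ0$. Agent 1 acts on the history of $x^1$ alone. Agent 2 acts on the histories of both states.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and the pair $(A,Q^{1/2})$ is detectable.

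### 2.1 The learning problem

Let $J$ be the infimum of $\limsup_T\frac1T\,\mathbb E\sum_{t<T}c(x_t,u_t)$ over policies that respect this information pattern and may use the true model. The learning agents know $Q$, $R$ and $\theta^2=[A^2,B^2]$, but not $\theta^1=[A^1,B^1]$. Their regret is

$$
R_T=\sum_{t=0}^{T-1}c(x_t,u_t)-TJ .
$$

### 2.2 Standard facts on single-agent control

We use the following textbook result (Anderson and Moore, 1990; Bertsekas, 1995).

**Fact.** *Let $(A,B,Q,R)$ be any quadruple with $Q\succeq0$ and $R\succ0$ that satisfies Assumption 1. The Riccati equation*

$$
P=Q+A^\intercal PA-A^\intercal PB(R+B^\intercal PB)^{-1}B^\intercal PA
$$

*has a unique solution $P\succeq0$, and the gain $K=-(R+B^\intercal PB)^{-1}B^\intercal PA$ makes $A+BK$ stable. Let $x_{t+1}=Ax_t+Bu_t+w_t$, where $x_0$ is fixed and $w_t\sim\mathcal N(0,\Omega)$, $\Omega\succeq0$, is independent of $(x_{0:t},u_{0:t})$.*

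*(a) For any such controls, $\liminf_T\frac1T\,\mathbb E\sum_{t<T}c(x_t,u_t)\ge\mathbf{tr}(P\Omega)$.*

*(b) If $u_t=Kx_t$, then $\mathbb E\sum_{t<T}c(x_t,u_t)=T\,\mathbf{tr}(P\Omega)+x_0^\intercal Px_0-\mathbb E[x_T^\intercal Px_T]$, and the last term is bounded in $T$.*

The local quadruple $(A^2,B^2,Q^{22},R^{22})$ inherits Assumption 1 by the Hautus eigenvector test. If $y$ were an eigenvector violating its stabilizability or detectability, then $\mathbf{vec}(0,y)$ would violate the same property of the full system. For detectability, note that $\|Q^{1/2}\mathbf{vec}(0,y)\|^2=y^*Q^{22}y$.

Let $F$ be the gain of the local quadruple and $\tilde J$ the trace of its Riccati solution. With $C=A^2+B^2F$, the optimally controlled local system started at zero is

$$
e_0=0,\qquad e_{t+1}=Ce_t+w^2_t .
$$

Its cost per step is $\|Ge_t\|^2$, where the matrix $G$ is defined by $Ge=z(\mathbf{vec}(0,e),\mathbf{vec}(0,Fe))$. Since $C$ is stable,

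$$
\kappa:=\sum_{k\ge0}\|GC^k\|<\infty .
$$

## 3 The Auxiliary Problem and the Algorithm

The auxiliary system of AON has the cost $c$ and the dynamics

$$
x^\diamond_0=x_0,\qquad x^\diamond_{t+1}=Ax^\diamond_t+Bu^\diamond_t+\mathbf{vec}(w^1_t,0). \tag{1}
$$

Let $J^\diamond$ be its optimal average cost, which is the trace given by the Fact. Its regret is $R^\diamond_T=\sum_{t<T}c(x^\diamond_t,u^\diamond_t)-TJ^\diamond$.

A *learner* reads a sequence of states and returns an estimate $\theta^1_t$ at time $t$. Let $K_t$ be the optimal gain for the model $(\theta^1_t,\theta^2)$, with block rows $K^1_t$ and $K^2_t$. As in Appendix H of AON, both algorithms below use the known $\theta^2$ in this gain.

**AL-SARL.** Give $x_t^\diamond$ to the learner and apply $u^\diamond_t=K_tx^\diamond_t$.

**AL-MARL.** Each agent keeps a copy of the learner and a vector $\check x^2_t$, with $\check x^2_0=x^2_0$. Both give $\check x_t=\mathbf{vec}(x^1_t,\check x^2_t)$ to their learners, and then

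$$
u^1_t=K^1_t\check x_t,\qquad u^2_t=K^2_t\check x_t+F(x^2_t-\check x^2_t),\qquad \check x^2_{t+1}=A^2\check x^2_t+B^2K^2_t\check x_t .
$$

**Assumption 2.** All copies of the learner use one rule and one random seed, independent of the noises. Equal input histories therefore give equal outputs.

## 4 Main Results

Assumptions 1 and 2 are in force from now on. Let $\mathcal G$ be the $\sigma$-field generated by the seed and the entire sequence $w^1$. The auxiliary trajectory is $\mathcal G$-measurable, and $w^2$ is independent of $\mathcal G$. Define

$$
Z_T=\sum_{t<T}\big\langle z(x^\diamond_t,u^\diamond_t),Ge_t\big\rangle,\qquad V_T=\operatorname{Var}(Z_T\mid\mathcal G).
$$

The cross term missing from AON is $2Z_T$.

### 4.1 The regret comparison

**Theorem 1.** *For every learner and every $T\ge1$,*

$$
\mathbb E[R_T\mid\mathcal G]\le R_T^\diamond\qquad\text{and}\qquad V_T\le\kappa^2\,(TJ^\diamond+R^\diamond_T). \tag{2}
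$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R_T\le R^\diamond_T+6\sqrt{(\kappa^4dT+V_T)\log(1/\delta)}+4\kappa^2\log(1/\delta). \tag{3}
$$

**Corollary 1.** *Fix $T\ge1$, $\delta\in(0,1/e)$ and $M\ge0$. If $V_T\le MT\log(2/\delta)$ with probability at least $1-\delta/2$, then $(*)$ holds with*

$$
\tilde K=12\sqrt{\kappa^4d+M}+8\kappa^2 .
$$

*In particular, if $m\ge0$ and $R^\diamond_T\le mT\log(2/\delta)$ with probability at least $1-\delta/2$, one can take $M=\kappa^2(J^\diamond+m)$.*

*Proof.* Apply (3) at level $\delta/2$, take a union bound, and use $1\le\log(2/\delta)\le2\log(1/\delta)$. The last claim follows from (2). ∎

When $Z_T=0$, as the original proof presumes, Corollary 1 gives $(*)$ with $M=0$ and no condition on the regret.

**Corollary 2.** *If AL-SARL has regret $\tilde O(\sqrt T)$ with high probability, then so does AL-MARL.*

*Proof.* Suppose $R^\diamond_T\le\rho$ with probability at least $1-\delta/2$. By (2) and (3), with probability at least $1-\delta$,

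$$
R_T\le\rho+6\kappa\sqrt{\big((\kappa^2d+J^\diamond)T+\rho\big)\log(2/\delta)}+4\kappa^2\log(2/\delta).\qquad∎
$$

As in Corollary 1 of AON, the single-agent guarantee is an input here. We do not re-examine whether particular published learners achieve it for the degenerate noise in (1).

### 4.2 The exact scope of the original inequality

**Theorem 2.** *For a given system and learner, the following are equivalent.*

*(i) There is a constant $\tilde K$ such that $(*)$ holds for all $T\ge1$ and $\delta\in(0,1/e)$.*

*(ii) There is a constant $M$ such that $\mathbb P\big(V_T\le MT\log(1/\delta)\big)\ge1-\delta$ for all $T\ge1$ and $\delta\in(0,1/e)$.*

*Both statements fail for some system and learner satisfying Assumptions 1 and 2.*

Corollary 1 shows that (ii) implies (i). The converse and the example are in Appendix A, and no other result depends on them.

### 4.3 More than two agents

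Theorem 3 of AON concerns $N$ agents. Those with unknown systems broadcast their states, and the others send nothing. Theorem 1 and its corollaries hold in that setting with the same proof; Appendix B lists the changes.

## 5 Proof of Theorem 1

### Step 1: Writing the total cost as one squared norm

We claim that $\check x_t=x^\diamond_t$ and $x^2_t-\check x^2_t=e_t$. Both hold at time $0$. If they hold up to time $t$, all copies of the learner yield the same $K_t$. The update of $\check x_t$ is then (1), and $x^2_{t+1}-\check x^2_{t+1}=Ce_t+w^2_t$. This proves the claim, and hence

$$
z(x_t,u_t)=z(x^\diamond_t,u^\diamond_t)+Ge_t,\qquad Ge_t=\sum_{k<t}GC^kw^2_{t-1-k}.
$$

Stack the vectors $z(x^\diamond_t,u^\diamond_t)$, $t<T$, into $a$, and the vectors $w^2_t$, $t<T$, into $\xi$. Then $a$ is $\mathcal G$-measurable and $\xi\sim\mathcal N(0,I_{dT})$ is independent of $\mathcal G$. The vectors $Ge_t$ stack into $L\xi$, where $L=\sum_{k\ge0}S^{k+1}\otimes GC^k$ and $S$ is the $T\times T$ lower shift matrix. Since $\|S\|\le1$, we have $\|L\|\le\kappa$. Thus

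$$
TJ+R_T=\|a+L\xi\|^2,\qquad TJ^\diamond+R^\diamond_T=\|a\|^2,\qquad Z_T=\langle L^\intercal a,\xi\rangle. \tag{4}
$$

In particular, $V_T=\|L^\intercal a\|^2\le\kappa^2\|a\|^2$. This is the second part of (2).

### Step 2: Bounding the conditional mean

**Lemma 1.** $J\ge J^\diamond+\tilde J$.

*Proof.* Take any admissible policy with finite average cost. Since $R\succ0$, its actions are square integrable, and so are its states. Split $(x_t,u_t)$ into its conditional mean given the sequence $w^1$ and a remainder.

The conditional mean depends only on $w^1_{0:t-1}$ and follows the dynamics (1). The state and action of agent 1 are functions of $w^1$, so the remainder is zero in those coordinates. In the other coordinates it depends only on past noises and follows the dynamics of system 2, started at zero.

By orthogonality, the expected cost is the sum of the expected costs of the two parts. By Fact (a), the lower limits of their time averages are at least $J^\diamond$ and $\tilde J$, respectively. ∎

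Fact (b) for the local system gives $\mathbb E\|L\xi\|^2\le T\tilde J$, because $e_0=0$. By (4) and Lemma 1,

$$
\mathbb E[R_T\mid\mathcal G]=\|a\|^2+\mathbb E\|L\xi\|^2-TJ\le R^\diamond_T+T(J^\diamond+\tilde J-J)\le R^\diamond_T. \tag{5}
$$

This is the first part of (2).

### Step 3: Comparing two independent runs

**Lemma 2.** *Let $\xi\sim\mathcal N(0,I_n)$ and $f(\xi)=\|a+L\xi\|^2$, where $a$ and $L$ are fixed and $\|L\|\le\kappa$. Put $v=\kappa^4n+\|L^\intercal a\|^2$. For every $\ell>0$, each of the two variables $\pm(f(\xi)-\mathbb Ef)$ exceeds $6\sqrt{v\ell}+4\kappa^2\ell$ with probability at most $e^{-\ell}$.*

*Proof.* We may assume $\kappa>0$. For an independent copy $\xi'$ of $\xi$, the difference of squares factors as

$$
f(\xi)-f(\xi')=\langle h,\xi-\xi'\rangle,\qquad h=2L^\intercal a+L^\intercal L(\xi+\xi').
$$

The vectors $\xi+\xi'$ and $\xi-\xi'$ are independent, each with law $\mathcal N(0,2I_n)$. Also $\|h\|^2\le8\|L^\intercal a\|^2+2\kappa^4\|\xi+\xi'\|^2$.

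Let $|\lambda|\le1/(4\kappa^2)$. Apply Jensen's inequality in $\xi'$, integrate out the difference, and then integrate out the sum:

$$
\mathbb Ee^{\lambda(f(\xi)-\mathbb Ef)}\le\mathbb Ee^{\lambda\langle h,\xi-\xi'\rangle}=\mathbb Ee^{\lambda^2\|h\|^2}\le e^{8\lambda^2\|L^\intercal a\|^2}(1-8\lambda^2\kappa^4)^{-n/2}\le e^{8\lambda^2v}.
$$

The last step uses $(1-s)^{-1}\le1+2s\le e^{2s}$ for $0\le s\le1/2$.

By Markov's inequality, for $0<\lambda\le1/(4\kappa^2)$, each of $\pm(f(\xi)-\mathbb Ef)$ exceeds $\ell/\lambda+8\lambda v$ with probability at most $e^{-\ell}$. Take $1/\lambda=4\kappa^2+3\sqrt{v/\ell}$. The threshold is then at most $4\kappa^2\ell+(3+\tfrac83)\sqrt{v\ell}$. ∎

Apply Lemma 2 conditionally on $\mathcal G$, with $n=dT$ and $\ell=\log(1/\delta)$. By (4), the deviation in the lemma is $R_T-\mathbb E[R_T\mid\mathcal G]$, and $v=\kappa^4dT+V_T$. Together with (5), this gives (3) with conditional probability at least $1-\delta$. Averaging over $\mathcal G$ proves Theorem 1. ∎

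## 6 Conclusion

Given the common noise, the cost of AL-MARL is the squared norm of a Gaussian vector, and the mean regret is at most the auxiliary regret. One comparison with an independent run controls all fluctuations around this mean, including the cross term. This proves the inequality of AON wherever it is valid and preserves their reduction from multi-agent to single-agent learning.

## Appendix A: Proof of Theorem 2

### Step 1: Showing that (i) implies (ii)

First run AL-MARL with the learner that always returns the true $\theta^1$. By (4) and Fact (b), its average cost is $J^\diamond+\tilde J$. Hence Lemma 1 holds with equality, and for any learner (4) gives

$$
R_T-R^\diamond_T=2Z_T+\|L\xi\|^2-T\tilde J. \tag{6}
$$

By Fact (b), $T\tilde J-\mathbb E\|L\xi\|^2$ is bounded in $T$. The lower tail in Lemma 2, with $a=0$, therefore gives a constant $b_0$ such that

$$
\mathbb P\big(\|L\xi\|^2-T\tilde J<-b_0\ell\sqrt T\big)\le e^{-\ell}\qquad(T\ge1,\ \ell>1).
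$$

Combining this with (i) and (6), we get a constant $b>0$ such that $\mathbb P(Z_T>b\ell\sqrt T)\le2e^{-\ell}$ for all $T\ge1$ and $\ell>1$. Given $\mathcal G$, the variable $Z_T$ has law $\mathcal N(0,V_T)$. So, for a standard normal $g$,

$$
\mathbb P(V_T>b^2\ell T)\,\mathbb P(g>\sqrt\ell)\le\mathbb P(Z_T>b\ell\sqrt T)\le2e^{-\ell}.
$$

For $s\ge0$ we have $\mathbb P(g>s)\ge(2\pi)^{-1/2}e^{-(s+1)^2/2}$. Thus there is an absolute constant $\ell_0\ge4$ with $\mathbb P(g>\sqrt\ell)\ge2e^{-3\ell/4}$ for all $\ell\ge\ell_0$. For such $\ell$,

$$
\mathbb P(V_T>b^2\ell T)\le e^{-\ell/4}.
$$

Taking $\ell=\ell_0\log(1/\delta)$ proves (ii) with $M=b^2\ell_0$.

### Step 2: Constructing a counterexample

Take scalar systems with

$$
A^1=2,\quad A^2=0,\quad B^1=B^2=1,\quad x_0=0,\quad Q=\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad R=I.
$$

Assumption 1 holds because $B=I$ and the unstable eigenvector $(1,0)$ is not in the kernel of $Q$. Let the learner always return $\theta^1_t=[0,1]$, which satisfies Assumption 2. The estimated state matrix is zero, so $K_t=0$. Likewise $F=0$. Therefore

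$$
x^1_{t+1}=2x^1_t+w^1_t,\qquad \check x^2_t=0,\qquad e_{t+1}=w^2_t,\qquad Z_T=\sum_{t=1}^{T-1}x^1_t\,w^2_{t-1}.
$$

It follows that $\sqrt{V_T}\ge|x^1_{T-1}|$, where $x^1_{T-1}$ is a centered Gaussian with variance $(4^{T-1}-1)/3$. For any polynomial $p$, the ratio $(p(T)+T\tilde J)/\sqrt{V_T}$ thus tends to zero in probability. Since $Z_T$ is conditionally $\mathcal N(0,V_T)$, (6) gives

$$
\mathbb P\big(R_T-R^\diamond_T>p(T)\big)\ge\mathbb P\big(2Z_T>p(T)+T\tilde J\big)\longrightarrow\tfrac12 .
$$

Hence, for every $\tilde K$ and every $\delta\in(0,1/e)$, inequality $(*)$ fails for all large $T$. ∎

## Appendix B: Extension to $N$ Agents

Group the broadcasting systems into system 1 and the silent systems into system 2. For each silent agent $n$, let $F^n$ and $\tilde J^n$ be the optimal gain and average cost of $(A^n,B^n,Q^{nn},R^{nn})$. These exist by the argument of Section 2.2. Put $F=\mathbf{diag}(F^n)$ and $\tilde J=\sum_n\tilde J^n$. Because $F$ is block diagonal, each silent agent can compute its action in AL-MARL from its own state and the broadcast states.

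Steps 1 and 3 of Section 5 are unchanged. In Lemma 1, the remainder of silent agent $n$ depends only on the broadcasting systems' noises and on $w^n$. Given the former, the remainders are independent and centered, so their expected costs add. Applying Fact (a) to each part gives $J\ge J^\diamond+\tilde J$.

The blocks of $e_t$ are also independent and centered, so Fact (b) gives $\mathbb E\|L\xi\|^2\le T\tilde J$. Thus (5) holds, and Theorem 1 and its corollaries follow. ∎
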